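\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{The age exponent of M/G/1/1 queues with preemption over noisy channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent updates, each taking one of $M$ equally likely values, arrive as a Poisson process and are sent through a discrete memoryless channel. Every new update preempts the one in service. Najm, Yates and Soljanin computed the average age of this M/G/1/1 queue for two HARQ protocols on the erasure channel. We ask for the smallest age over all protocols, when at most a fraction $\epsilon\in(0,1)$ of the delivered updates may be wrong. With noiseless output feedback and shared randomness, and at a fixed arrival rate, the minimum is $M^{\theta^*+o(1)}$. We give a single-letter formula for $\theta^*$ for every channel of positive capacity. We then apply it to two channels. $(a)$ On the erasure channel, incremental redundancy is exactly optimal for all update sizes if and only if the arrival rate is at most an explicit threshold. $(b)$ On a binary erasure channel that also flips bits with probability $0<p<1/2$, we find the exact exponent of the protocols that use only a final acknowledgment. It is strictly larger than $\theta^*$ at every arrival rate.
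\end{abstract}

\section{Introduction}

The freshness of the information held by a monitor is commonly measured by the average age \cite{KYG},
\begin{equation}
\Delta=\lim_{T\to\infty}\frac1T\int_0^T\Delta(t)\,\mathrm{d}t,
\end{equation}
where $\Delta(t)$ is the time elapsed at $t$ since the generation of the newest successfully received update. Najm, Yates and Soljanin \cite{NYS} studied a bufferless transmitter fed by Poisson updates of rate $\lambda$. They showed that if each arrival preempts the update in service, then
\begin{equation}\label{eq:age}
\Delta=\frac{1}{\lambda P_\lambda},
\end{equation}
where $P_\lambda$ is the Laplace transform of the service time. They compared two hybrid ARQ (HARQ) protocols on a channel with erasure rate $\delta$: infinite incremental redundancy (IIR) and fixed redundancy (FR). The better one was IIR, whose age for updates of $K$ symbols is
\begin{equation}\label{eq:iir}
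\Delta_{\mathrm{PIIR}}=\frac1\lambda\left(\frac{e^\lambda-\delta}{1-\delta}\right)^{K}.
\end{equation}

In this paper we ask which protocol is the best of all for this queue, on the erasure channel or on any other. By \eqref{eq:age}, this is a coding problem whose objective is the Laplace transform of the decoding time. For long updates the transform is dominated by rare, lucky transmissions, which end sooner than the capacity would suggest. On an erasure channel the monitor can see that it has been lucky. On a channel with errors it must also be convinced of it, since otherwise almost everything it delivers is wrong. We determine the resulting growth exponent of the minimum age for every discrete memoryless channel with feedback.

Work following \cite{NYS} has optimized the decision to preempt for a given service process \cite{KAS,WFY,FY,LIU,Akar}, or has optimized codes in other models of updating \cite{AW,NTN}. The closest results to ours are in channel coding. The probability of correct decoding above capacity has a known exponent \cite{Ari,DK}, which feedback does not change \cite{CK82,PV}; there the decoder need not know when it is right. Decoders that may reject are treated in \cite{For,YI,NZ}, at rates up to capacity. Ji, Regula and Wilde \cite{JRW} condition the error probability on acceptance, as we do, and find capacities under entanglement and nonsignalling assistance. Their criterion places no cost on rare acceptance, whereas the acceptance probability is our objective.

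Several of our tools are borrowed. Martingales of the posterior go back to Burnashev \cite{Bur}, and the one we use is built on a two-parameter R\'enyi quantity of the kind studied in \cite{HT}. Our protocol combines codes of the Dueck--K\"orner type \cite{DK}, a special word that reports earlier errors \cite{Kud,BNZ}, and a final confirmation \cite{YI}.

Section~\ref{sec:prelim} describes the model. Section~\ref{sec:general} derives the exponent for a general channel (Theorem~\ref{thm:main}). It also shows that reliability does not affect the exponent at low arrival rates, and solves the corresponding problem with a fixed deadline. Section~\ref{sec:harq} returns to HARQ. IIR turns out to be exactly optimal on the erasure channel up to a threshold rate. Once a binary erasure channel also flips bits, however, every rateless protocol loses a factor exponential in the update length. Section~\ref{sec:num} gives numerical values.

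\section{Preliminaries}\label{sec:prelim}

The channel $W(y|x)$ has finite alphabets $\cX,\cY$ and capacity $C>0$, and every output can be produced by some input. We write $W_x=W(\cdot|x)$ and call $W$ \emph{positive} if it has no zero entry. Logarithms are natural and $\KL$ denotes relative entropy. We use the standard estimates for type classes \cite[Ch.~2]{CK}.

The contents of the updates are uniform on $\{1,\dots,M\}$, and are independent of each other and of the arrivals. As in \cite{NYS}, a channel use takes one unit of time, and both ends start afresh at each arrival. A \emph{protocol} for an update $U$ is a variable-length feedback code, as in \cite{PPV}. It consists of: $(i)$ a shared random variable $\Omega$, drawn independently for each update; $(ii)$ inputs $X_n=f_n(U,\Omega,Y^{n-1})$, $n\ge1$; $(iii)$ a stopping time $S$ for $(\Omega,Y^n)_{n\ge0}$; and $(iv)$ an estimate $\hat U$ formed at time $S$. The update is delivered if no arrival occurs before $S$. The monitor may \emph{reject} the update by setting $S=\infty$.

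A protocol is \emph{rateless} if $f_n$ does not depend on $Y^{n-1}$, so that it needs at most a final acknowledgment. IIR and FR are of this kind.

An update is delivered with probability $\E(e^{-\lambda S})$. It is \emph{successful}, meaning delivered and correct, with probability
\begin{equation}
P_\lambda=\E\big(e^{-\lambda S}\mathbf 1\{\hat U=U\}\big).
\end{equation}
The protocol is \emph{$\epsilon$-reliable} if $P_\lambda\ge(1-\epsilon)\E(e^{-\lambda S})$, that is, if at most a fraction $\epsilon$ of its deliveries are wrong. Only successful updates reset the age. Counting all deliveries would multiply the age by a factor in $[1-\epsilon,1]$.

Formula \eqref{eq:age}, which is \cite[Thm.~5]{NYS}, remains valid with rejections and errors. Indeed, looking back from a fixed time in the stationary system, the successive gaps $G_1,G_2,\dots$ to earlier arrivals are i.i.d.\ exponential. The $j$th most recent update has succeeded exactly when its estimate is correct and its service time is at most $G_j$. The age is the sum of the gaps up to the first such $j$. Wald's identity and ergodicity give \eqref{eq:age}.

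Let $\Delta^*(M)$ be the infimum of the age over $\epsilon$-reliable protocols, and $\Delta^\circ(M)$ the infimum over the rateless ones. Unless stated otherwise, $\lambda>0$ and $0<\epsilon<1$ are fixed.

\section{M/G/1/1 with preemption over a general channel}\label{sec:general}

Call $(\rho,\beta)$ \emph{admissible} if $0\le\rho<1$ and $\beta\ge1$, with $\beta=1$ when $W$ is not positive. Put $\alpha=1/(1-\rho)$ and
\begin{equation}\label{eq:Lambda}
e^{\Lambda(\rho,\beta)}=\max_{P,z}\sum_{y}\frac{\big(\sum_xP(x)W(y|x)^\alpha\big)^{\beta/\alpha}}{W(y|z)^{\beta-1}}.
\end{equation}
Here $P$ ranges over input distributions, $z$ ranges over $\cX$, and $0^0=1$. For $\beta=1$ this is the function in Arimoto's converse \cite{Ari}. We will show that the exponent of the age is
\begin{equation}\label{eq:theta}
\theta^*=\sup\{\rho\beta:\ (\rho,\beta)\text{ admissible},\ \Lambda(\rho,\beta)\le\lambda\}.
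\end{equation}
H\"older's inequality gives $\Lambda(\rho,1)\le\rho\ln|\cY|$, so $\theta^*>0$.

\subsection{Lower bound on the average age}

Let $\pi_n$ be the posterior distribution of $U$ given $(\Omega,Y^n)$. Expectations containing the factor $e^{-\lambda S}$ are taken over $\{S<\infty\}$.

\begin{lemma}\label{lem:post}
For an $\epsilon$-reliable protocol and any $\alpha,\beta\ge1$,
\begin{equation}
\E\big(e^{-\lambda S}\|\pi_S\|_\alpha^\beta\big)\ge(1-\epsilon)^{\beta-1}P_\lambda .
\end{equation}
For $\beta=1$ this holds for every protocol.
\end{lemma}
\begin{proof}
Assume $P_\lambda>0$ and let $\bar P=\E(e^{-\lambda S})$. We have $P_\lambda=\E(e^{-\lambda S}\pi_S(\hat U))$ and $\|\pi_S\|_\alpha\ge\pi_S(\hat U)$. Jensen's inequality, with weights $e^{-\lambda S}/\bar P$, bounds the left side below by $\bar P(P_\lambda/\bar P)^\beta=P_\lambda(P_\lambda/\bar P)^{\beta-1}$.
\end{proof}

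\begin{lemma}\label{lem:conv}
If $(\rho,\beta)$ is admissible and $\Lambda(\rho,\beta)\le\lambda$, then for all $M$,
\begin{equation}
\Delta^*(M)\ge\frac{(1-\epsilon)^{\beta-1}}{\lambda}M^{\rho\beta}.
\end{equation}
\end{lemma}
\begin{proof}
Given $(\Omega,Y^n)$, let $x_m$ be the next input when $U=m$. Define
\[
Q=\sum_m\pi_n(m)W_{x_m},\qquad P(x)=\sum_{m:\,x_m=x}\frac{\pi_n(m)^\alpha}{\|\pi_n\|_\alpha^\alpha}.
\]
The next output $y$ has law $Q$, and $\pi_{n+1}(m)=\pi_n(m)W(y|x_m)/Q(y)$. Hence the conditional mean of $\|\pi_{n+1}\|_\alpha^\beta$ is
\[
\|\pi_n\|_\alpha^\beta\sum_yQ(y)^{1-\beta}\Big(\sum_xP(x)W(y|x)^\alpha\Big)^{\beta/\alpha}.
\]
The sum is convex in $Q$, and $Q$ is a mixture of the rows $W_z$. Therefore
\begin{equation}\label{eq:step}
\E\big(\|\pi_{n+1}\|_\alpha^\beta\,\big|\,\Omega,Y^n\big)\le e^{\Lambda(\rho,\beta)}\|\pi_n\|_\alpha^\beta .
\end{equation}
So $e^{-\lambda n}\|\pi_n\|_\alpha^\beta$ is a nonnegative supermartingale with initial value $M^{-\rho\beta}$. Optional stopping, Lemma~\ref{lem:post} and \eqref{eq:age} give the claim.
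\end{proof}

This proof treats $P$ and $Q$ as unrelated, which may look wasteful. The next protocol shows why nothing is lost: a few candidates for $U$ send data, while all the others send a fixed alarm word.

\subsection{A protocol with alarms}

Let $J$ be a distribution on $\cX\times\cY$ supported where $W>0$. Write $I$ for its mutual information and, for $z\in\cX$, put
\[
D=\E_J\ln\frac{J(Y|X)}{W(Y|X)},\qquad L=\E_J\ln\frac{W(Y|X)}{W(Y|z)}.
\]
We use $L$ only when $W$ is positive. In that case
\begin{equation}\label{eq:LI}
L-I=\KL(J_Y\|W_z)-D .
\end{equation}
A \emph{mode} is a triple $(J,z,R)$ with $R\ge0$. Its \emph{cost} is
\[
c=D+(R-I)^+ .
\]

A \emph{packet code} is a block code with $N$ codewords, a decoder that may reject, and one further input word called the \emph{alarm}. Let $s$ be the probability that a uniformly chosen codeword is accepted and decoded correctly. Let $f$ be the probability that the decoder accepts when the alarm is sent.

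\begin{lemma}\label{lem:packet}
For every mode there are packet codes of lengths $n=1,2,\dots$ with $N=e^{nR+o(n)}$ and $s\ge e^{-nc+o(n)}$. If $W$ is positive, they also satisfy $f/s=e^{n(R-L)+o(n)}$.
\end{lemma}
\begin{proof}
Take joint $n$-types $J_n\to J$ supported within the support of $J$. Draw $N=\lceil e^{nR}\rceil$ codewords independently and uniformly from the input type class of $J_n$. Accept an output word if it has joint type $J_n$ with some codeword, and decode to the first such codeword. The alarm is $(z,\dots,z)$.

A word in the output type class of $J_n$ matches a given codeword with probability $a=e^{-nI+o(n)}$. It is accepted with probability $1-(1-a)^N\ge\frac12\min\{1,Na\}$. Hence, for some codebook, the accepted set $\mathcal A$ satisfies
\[
\ln|\mathcal A|\ge n\big(H_J(Y)-(I-R)^+\big)+o(n).
\]
For this codebook,
\[
s=\frac{|\mathcal A|}{N}e^{n\E_{J_n}\ln W(Y|X)},\quad f=|\mathcal A|\,e^{n\E_{J_n}\ln W(Y|z)}.
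\]
Since $\E_J\ln W(Y|X)=-D-H_J(Y|X)$, both estimates follow.
\end{proof}

For a finite mixture of modes, let $\bar R,\bar L,\bar c$ be the weighted averages of $R,L,c$.

\begin{lemma}\label{lem:ach}
Suppose a mixture has $\bar R>0$ and, if $W$ is positive, $\bar R\le\bar L$. Then
\begin{equation}\label{eq:ach}
\limsup_{M\to\infty}\frac{\ln\Delta^*(M)}{\ln M}\le\frac{\lambda+\bar c}{\bar R}.
\end{equation}
If $W$ is not positive, this also holds for $\epsilon=0$.
\end{lemma}
\begin{proof}
In the positive case we may assume $\bar R<\bar L$, by multiplying all rates by a factor just below one. Concatenate the codes of Lemma~\ref{lem:packet}, with lengths proportional to the weights up to rounding, and accept only if every component accepts. The parameters $N$, $s$ and $f$ multiply. We obtain packet codes of length $n$ with $N=e^{n\bar R+o(n)}$ and $s\ge e^{-n\bar c+o(n)}$. In the positive case they have $f\le s$ for large $n$. Fix one such code.

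Write $U$ with $m=\lceil\ln M/\ln N\rceil$ digits in base $N$. Add an independent shared uniform key to each digit modulo $N$, so that the digits become i.i.d.\ uniform. The protocol is as follows.
\begin{enumerate}
\item The source sends one packet per digit. Through the feedback it knows whether each packet was accepted and decoded correctly. After the first failure, it sends the alarm in place of every remaining packet.
\item The source sends $\ell$ copies of a letter $x_1$ if there was no failure, and of a letter $x_0$ otherwise. The monitor applies a test that passes with probability at least $a$ under $x_1$ and at most $b$ under $x_0$.
\item The monitor delivers the decoded update if it accepted all $m$ packets and the test passed. Otherwise it rejects.
\end{enumerate}

The monitor accepts with all digits correct with probability at least $as^m$, so
\begin{equation}\label{eq:chain}
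P_\lambda\ge a\,s^m e^{-\lambda(mn+\ell)}.
\end{equation}
If $W$ is not positive, choose $x_0,x_1,y$ with $W(y|x_1)>0=W(y|x_0)$. Testing for $y$ gives $\ell=1$, $a>0$ and $b=0$, and no delivery is wrong.

If $W$ is positive, the probability of accepting with the first wrong digit in position $j$ is at most $s^{j-1}f^{m-j}b\le s^{m-1}b$. All deliveries take the same time, so the protocol is $\epsilon$-reliable once $mb\le\epsilon as$. Choose $W_{x_0}\ne W_{x_1}$ and test the frequency of an output on which they differ. Hoeffding's inequality gives $a\ge1/2$ and $b\le\epsilon s/(2m)$ with $\ell=O(\ln m)$.

In both cases \eqref{eq:chain} bounds the left side of \eqref{eq:ach} by $(\lambda n-\ln s)/\ln N$. Now let $n\to\infty$.
\end{proof}

In this protocol every accepted packet is also evidence that the earlier ones were right. This is why the final test can be short, although the probability that all digits are right is exponentially small.

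\subsection{Age exponent calculation}

The following identity connects the two bounds. Terms multiplied by $\beta-1$ are omitted when $\beta=1$.

\begin{lemma}\label{lem:var}
Let $(\rho,\beta)$ be admissible, let $P,z$ attain the maximum in \eqref{eq:Lambda}, and put $F(y)=\sum_xP(x)W(y|x)^\alpha$. Define $J$ by
\[
J_Y(y)=\frac{F(y)^{\beta/\alpha}}{e^{\Lambda(\rho,\beta)}W(y|z)^{\beta-1}},\quad J(x|y)=\frac{P(x)W(y|x)^\alpha}{F(y)}.
\]
Then
\begin{equation}
\Lambda(\rho,\beta)\le\rho\beta I-D+(\beta-1)(L-I).
\end{equation}
\end{lemma}
\begin{proof}
On the support of $J$, eliminating $F$ gives
\begin{align*}
\Lambda(\rho,\beta)={}&(\beta-1)\ln\frac{W(y|x)}{W(y|z)}+\ln\frac{W(y|x)}{J_Y(y)}\\
&-\beta(1-\rho)\ln\frac{J(x|y)}{P(x)}.
\end{align*}
Under $J$ the three logarithms have means $L$, $I-D$ and $I+\KL(J_X\|P)\ge I$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
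For every discrete memoryless channel of positive capacity, every $\lambda>0$ and every $0<\epsilon<1$,
\begin{equation}
\lim_{M\to\infty}\frac{\ln\Delta^*(M)}{\ln M}=\theta^*,
\end{equation}
where $\theta^*$ is given by \eqref{eq:theta}. If $W$ is not positive, the same holds for $\epsilon=0$.
\end{thm}
\begin{proof}
The lower bound is Lemma~\ref{lem:conv}. For the upper bound, fix $\theta>\theta^*$. By Lemma~\ref{lem:ach} it suffices to find a mixture with $\lambda+\bar c<\theta\bar R$ and, in the positive case, $\bar R<\bar L$. Suppose there is none.

If $W$ is positive, the convex hull of the points $(\lambda+c-\theta R,\ R-L)$ misses the open negative quadrant. By separation, some nonzero combination of the two coordinates with nonnegative weights is nonnegative on all modes. A mode with $R=0$, with $J_X$ concentrated on $x$, and with $J_Y=W_x\neq W_z$ has $R-L<0$. So the first weight is not zero. Dividing by it, we find $\beta\ge1$ such that every mode satisfies
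\begin{equation}\label{eq:sep}
\theta R-c+(\beta-1)(L-R)\le\lambda .
\end{equation}
If $W$ is not positive, our supposition gives \eqref{eq:sep} directly, with $\beta=1$.

Letting $R\to\infty$ in \eqref{eq:sep} shows that $\theta\le\beta$. Taking $R=I$ gives
\[
\theta I-D+(\beta-1)(L-I)\le\lambda\quad\text{for all }J,z.
\]
By Lemma~\ref{lem:var}, $\Lambda(\rho,\beta)\le\lambda$ whenever $0\le\rho<\theta/\beta$, and all these pairs are admissible. Hence $\theta^*\ge\theta$, a contradiction.
\end{proof}

Under blocking, a block code of length $O(\ln M)$ gives an age of $O(\ln M)$. Since $\theta^*>0$, the advice of \cite{NYS} not to preempt holds for long updates at fixed $\lambda$ on every channel, whatever protocol the preemptive system uses.

\subsection{The cost of reliability}

Let $\theta_A=\sup\{\rho<1:\Lambda(\rho,1)\le\lambda\}$. This is the exponent when any fraction of the deliveries may be wrong: the proof for non-positive channels applies, with the final test omitted. For such channels $\theta^*=\theta_A$ by definition. For positive channels, put
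\[
\kappa=\min_Q\max_z\KL(Q\|W_z),\quad L_{\max}=\max_{x,z,y}\ln\frac{W(y|x)}{W(y|z)}.
\]
Both are positive because the rows of $W$ are not all equal.

\begin{thm}\label{thm:cost}
Let $W$ be positive.
\begin{itemize}
\item If $\lambda<C\min\{1,\kappa/\ln|\cX|\}$, then $\theta^*=\theta_A$.
\item If $\lambda>\ln|\cX|$, then $\theta^*>1\ge\theta_A$. Moreover, $\theta^*=\lambda/L_{\max}+O(1)$ as $\lambda\to\infty$.
\end{itemize}
\end{thm}
\begin{proof}
A capacity-achieving joint distribution has $D=0$ and, by \eqref{eq:LI}, $L\ge I=C$. Lemma~\ref{lem:ach} with $R=C$ gives $\theta_A\le\theta^*\le\lambda/C$.

In the first case, take any $\rho$ with $\theta_A<\rho<\min\{1,\kappa/\ln|\cX|\}$. Then $\Lambda(\rho,1)>\lambda$, so Lemma~\ref{lem:var} gives $J$ with $\lambda+D<\rho I$. In particular $D<\kappa$, and \eqref{eq:LI} gives $L>I$ for some $z$. The mode $(J,z,I)$ shows that $\theta^*<\rho$. Let $\rho\downarrow\theta_A$.

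In the second case, bounding the inner sum of \eqref{eq:Lambda} by $\max_xW(y|x)^\alpha$ gives $\Lambda(\rho,\beta)\le(\beta-1)L_{\max}+\ln|\cX|$. Hence $\theta^*\ge1+(\lambda-\ln|\cX|)/L_{\max}$. Conversely, let $(x,z,y)$ attain $L_{\max}$. The mode with $J$ concentrated on $(x,y)$ and $R=L_{\max}$ gives $\theta^*\le1+(\lambda-\ln W(y|x))/L_{\max}$.
\end{proof}

The same argument applies when the next arrival is replaced by a fixed deadline. Let $\psi_n(R_0)$ be the supremum of $\mathbb P(S=n,\hat U=U)$ over $\epsilon$-reliable protocols with $M=\lceil e^{nR_0}\rceil$ and $S\in\{n,\infty\}$. These are the feedback block codes whose error probability, given acceptance, is at most $\epsilon$. Set $L_{\max}=\infty$ if $W$ is not positive.

\begin{thm}\label{thm:block}
For $0<R_0<L_{\max}$ and $0<\epsilon<1$,
\begin{equation}\label{eq:block}
\lim_{n\to\infty}-\frac1n\ln\psi_n(R_0)=\sup\big(\rho\beta R_0-\Lambda(\rho,\beta)\big),
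\end{equation}
where the supremum is over admissible pairs.
\end{thm}
\begin{proof}
Lemma~\ref{lem:post} and \eqref{eq:step} give $(1-\epsilon)^{\beta-1}\psi_n\le M^{-\rho\beta}e^{n\Lambda(\rho,\beta)}$, which is one direction.

For the other, let $E$ exceed the supremum. Suppose a mixture has $\bar c<E$, $\bar R>R_0$ and, in the positive case, $\bar R<\bar L$. With a long enough packet code, the protocol of Lemma~\ref{lem:ach} then ends before time $n$ for large $n$, and is accepted and correct with probability at least $ae^{-nE}$. It remains to show that such a mixture exists.

If it does not, separate the convex hull of the points $(c-E,\,R_0-R,\,R-L)$ from the open negative orthant, omitting the last coordinate if $W$ is not positive. A point-mass mode with $R_0<R<L_{\max}$ makes all coordinates after the first negative, so the first weight is not zero. We obtain $\theta\ge0$ and $\beta\ge1$ for which \eqref{eq:sep} holds with $\theta R_0-E$ in place of $\lambda$. As before, $\theta\le\beta$, and $\Lambda(\rho,\beta)\le\theta R_0-E$ whenever $0\le\rho<1$ and $\rho\beta\le\theta$. Letting $\rho\beta\to\theta$ shows that the supremum is at least $E$, a contradiction.
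\end{proof}

\section{M/G/1/1 with preemption and HARQ}\label{sec:harq}

We now compare the optimum with rateless protocols, first on the channel of \cite{NYS} and then on a channel that also makes errors.

\subsection{Erasures only}

Consider the $q$-ary erasure channel, with $q$ a prime power and erasure rate $0\le\delta<1$. Let $M=q^K$ and $\lambda_q=\ln(\delta+(1-\delta)q)$. Only $\beta=1$ is needed here, so the converse is a stopping-time form of Arimoto's bound. For fixed-length results on this channel see \cite{Wil}.

\begin{thm}\label{thm:iir}
Let $K\ge1$ and $0\le\epsilon\le1$.
\begin{itemize}
\item If $\lambda\le\lambda_q$, then $\Delta^*(M)=\Delta_{\mathrm{PIIR}}$ and $\Delta^\circ(M)\le4\Delta_{\mathrm{PIIR}}$.
\item If $\lambda>\lambda_q$, then
\[
\frac{q^K}{\lambda}\le\Delta^*(M)\le\Delta^\circ(M)\le\frac{q^K}{\lambda}\cdot\frac{e^\lambda-\delta}{1-\delta},
\]
so $\Delta_{\mathrm{PIIR}}/\Delta^*(M)$ grows exponentially in $K$.
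\end{itemize}
\end{thm}
\begin{proof}
For this channel,
\[
e^{\Lambda(\rho,1)}=\delta+(1-\delta)\max_P\sum_xP(x)^{1-\rho}=\delta+(1-\delta)q^\rho .
\]
Lemma~\ref{lem:conv} with $\beta=1$ needs no reliability assumption. It gives
\[
\Delta^*(M)\ge\frac1\lambda\min\Big\{q,\frac{e^\lambda-\delta}{1-\delta}\Big\}^K,
\]
which proves both lower bounds. Repeating each information symbol until it is received realizes the negative binomial service time of IIR, and so attains \eqref{eq:iir}.

For a rateless protocol, send uniformly random linear combinations of the $K$ symbols. When $j$ dimensions are missing, the time to gain one is geometric with parameter $a_j=(1-\delta)(1-q^{-j})$. Hence
\[
P_\lambda=\prod_{j=1}^K\frac{a_j}{e^\lambda-1+a_j}\ge\Big(\frac{1-\delta}{e^\lambda-\delta}\Big)^K\prod_{j\ge1}(1-2^{-j}),
\]
and the last product exceeds $1/4$.

Finally, let $\Omega$ be a uniform guess of $U$. The source repeats the symbol $1$ if the guess is right and $0$ otherwise. The monitor delivers $\Omega$ at the first unerased symbol if that symbol is $1$. This protocol is rateless and error-free, and has $P_\lambda=q^{-K}(1-\delta)/(e^\lambda-\delta)$.
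\end{proof}

\subsection{Erasures and errors}

Now let the input be binary. A bit is erased with probability $\delta\in[0,1)$. Otherwise it passes through a binary symmetric channel $w$ with crossover probability $0<p<1/2$. The resulting channel $W$ is positive. Put $\bar p=1-p$.

For $\theta\ge0$, let $\sigma=\min\{\theta,1\}$ and
\begin{equation}\label{eq:Gamma}
\Gamma(\theta)=\max_P\sum_{y\in\{0,1\}}\frac{w(y|0)^{\sigma-\theta}\sum_xP(x)w(y|x)^{1+\theta}}{\big(\sum_xP(x)w(y|x)\big)^\sigma}.
\end{equation}
The function $\Gamma$ is continuous, with $\Gamma(0)=1$ and $\Gamma(\theta)\to\infty$ as $\theta\to\infty$. So there is a root $\theta^\circ>0$ of
\begin{equation}\label{eq:root}
\delta+(1-\delta)\Gamma(\theta^\circ)=e^\lambda .
\end{equation}
Theorem~\ref{thm:rateless} below is proved for any such root, which implies that the root is unique. We begin with a bound that holds for arbitrary, possibly dependent, inputs.

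\begin{lemma}\label{lem:tensor}
Let $\mu$ be a distribution on $\{0,1\}^n$, and $Q$ its output law under $w^n$. For $\theta>0$,
\begin{equation}\label{eq:tensor}
\sum_{\mathbf x,\mathbf y}\mu(\mathbf x)\,w^n(\mathbf y|\mathbf x)^{1+\theta}\,Q(\mathbf y)^{-\theta}\le\Gamma(\theta)^n .
\end{equation}
If $\theta\le1$, the uniform $P$ attains \eqref{eq:Gamma}, so that $\Gamma(\theta)=2^\theta(p^{1+\theta}+\bar p^{1+\theta})$.
\end{lemma}
\begin{proof}
By convexity, $Q(\mathbf y)^{\sigma-\theta}\le\sum_{\mathbf z}\mu(\mathbf z)w^n(\mathbf y|\mathbf z)^{\sigma-\theta}$. Translating $\mathbf x$ and $\mathbf y$ by $\mathbf z$, it suffices to bound, for all $\mu$,
\begin{equation}\label{eq:red}
\sum_{\mathbf x,\mathbf y}\mu(\mathbf x)\,w^n(\mathbf y|\mathbf 0)^{\sigma-\theta}\,w^n(\mathbf y|\mathbf x)^{1+\theta}\,Q(\mathbf y)^{-\sigma}.
\end{equation}
Let $P$ be uniform if $\theta\le1$, and a maximizer in \eqref{eq:Gamma} if $\theta>1$. Let $\Gamma_P$ be the value of that sum at $P$, and write its two terms as $\Gamma_P\nu(y)$, so that $\nu$ is a distribution on $\{0,1\}$. Define
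\begin{align*}
u(y)&=\textstyle\sum_xP(x)w(y|x),& B_x(y)&=w(y|x)/u(y),\\
v(y)&=\textstyle\sum_xP(x)w(y|x)^{1+\theta},& A_x(y)&=w(y|x)^{1+\theta}/v(y),
\end{align*}
and $d_x=\E_\nu(B_x-A_x)$. If $\theta\le1$, then $\nu$ is uniform and $\E_\nu A_x=\E_\nu B_x=1$, so $d_x=0$. If $\theta>1$, the derivative of the sum in \eqref{eq:Gamma} at $P$, toward the point mass at $x$, is $-\Gamma_Pd_x$. So $d_x\ge0$ in both cases.

Let $r=p/\bar p$ and
\[
\phi(r)=\frac{1-r^2}{(P(0)+P(1)r)(P(1)+P(0)r)}.
\]
Direct calculation shows that $B_x(1)-B_x(0)$ equals $-P(1)\phi(r)$ for $x=0$ and $P(0)\phi(r)$ for $x=1$. The same holds for $A_x$ with $r^{1+\theta}$ in place of $r$. Since $\phi$ is positive and decreasing on $(0,1)$, the ratio $\tau=\phi(r)/\phi(r^{1+\theta})$ lies in $(0,1)$. Define $Tg=\tau g+(1-\tau)\E_\nu g$. Comparing means and differences gives
\[
B_x=T(A_x+d_x),\qquad x=0,1 .
\]

Put $g(\mathbf y)=\sum_{\mathbf x}\mu(\mathbf x)\prod_i(A_{x_i}(y_i)+d_{x_i})$. Then $Q(\mathbf y)=(T^{\otimes n}g)(\mathbf y)\prod_iu(y_i)$. Since $d_x\ge0$, the sum \eqref{eq:red} is at most $\Gamma_P^n\,\E\big(g\,(T^{\otimes n}g)^{-\sigma}\big)$, with the expectation under $\nu^n$.

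Now $T^{\otimes n}g=\sum_Vt_Vg_V$. Here $V$ runs over subsets of the coordinates, $t_V=\tau^{|V|}(1-\tau)^{n-|V|}$, and $g_V$ is the conditional expectation of $g$ given the coordinates in $V$. Two applications of Jensen's inequality give
\begin{align*}
\E\big(g\,(T^{\otimes n}g)^{-\sigma}\big)&\le\sum_Vt_V\E\big(g\,g_V^{-\sigma}\big)\\
&=\sum_Vt_V\E\big(g_V^{1-\sigma}\big)\le(\E g)^{1-\sigma}.
\end{align*}
The last expression equals $1$, because either $\sigma=1$ or $\E g=1$. Thus \eqref{eq:red} is at most $\Gamma_P^n$. For $\theta\le1$, the case $n=1$ shows that $\Gamma_P=\Gamma(\theta)$.
\end{proof}

For the matching protocol we need a joint type. Take $\theta=\theta^\circ$, keep $P,u,v,\nu$ from the preceding proof, and let $PW$ be the output law of $W$ under $P$. Define
\[
i(x,y)=\ln\frac{W(y|x)}{PW(y)},\qquad j(x,y)=\ln\frac{W(y|x)}{W(y|0)},
\]
\begin{equation}\label{eq:J}
J(x,y)=P(x)W(y|x)\,e^{\sigma i(x,y)+(\theta-\sigma)j(x,y)-\lambda}.
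\end{equation}
By \eqref{eq:root}, $J$ is a distribution. Let $I,D,L$ refer to this $J$ and $z=0$. Put $d=\KL(J_X\|P)$ and $R_a=\E_J(i)-d$. Let $R=R_a$ if $\theta\le1$, and $R=L$ if $\theta>1$.

\begin{lemma}\label{lem:J}
We have $R_a\le R\le L$, $R>0$ and
\begin{equation}\label{eq:balance}
\lambda+D+R-R_a=\theta R .
\end{equation}
If $P$ has full support, then $R_a<\min\{I,L\}$.
\end{lemma}
\begin{proof}
From \eqref{eq:J}, $D+d=\sigma\E_J(i)+(\theta-\sigma)L-\lambda$. If $\theta\le1$, then $d=0$ by symmetry. This gives \eqref{eq:balance} in both cases.

Next, $\nu(1)\ge\nu(0)$. For $\theta\le1$ they are equal. For $\theta>1$, exchanging $P(0)$ and $P(1)$ exchanges the two values of $v/u$. Since $w(1|0)^{1-\theta}>w(0|0)^{1-\theta}$, maximality of $P$ puts the larger value at $y=1$.

The difference $L-\E_J(i)$ is a positive multiple of
\[
(\nu(1)-\nu(0))\ln\frac{u(1)}{p}+\nu(0)\ln\frac{u(0)u(1)}{p\bar p}.
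\]
This is nonnegative because $p\le u(1)\le\bar p$, and it is positive if $P$ has full support. Hence $R_a\le R\le L$, and \eqref{eq:balance} gives $R>0$.

Finally,
\[
I-R_a=\E_J\ln\frac{J(X|Y)}{P(X)W(Y|X)/PW(Y)}
\]
is a conditional relative entropy. For unerased $y$, its two arguments are proportional to $P(x)w(y|x)^{1+\theta}$ and $P(x)w(y|x)$. They differ when $P$ has full support.
\end{proof}

\begin{thm}\label{thm:rateless}
On the binary channel with $0\le\delta<1$ and $0<p<1/2$, for every $\lambda>0$ and $0<\epsilon<1$,
\begin{equation}
\lim_{M\to\infty}\frac{\ln\Delta^\circ(M)}{\ln M}=\theta^\circ .
\end{equation}
Moreover, for every $M$,
\begin{equation}\label{eq:finite}
\Delta^\circ(M)\ge\frac{\big((1-\epsilon)M\big)^{\theta^\circ}}{\lambda(1+\theta^\circ\ln M)}.
\end{equation}
\end{thm}
\begin{proof}
Write $\theta=\theta^\circ$. Given a rateless protocol, let the encoder run forever and put $Z_n=\sum_m\pi_n(m)^{1+\theta}$. This is a submartingale bounded by $1$. Condition on $\Omega$ and the erasure pattern, and let $\mu$ be the law of the unerased part of the codeword. The conditional mean of $Z_n$ is $M^{-\theta}$ times the left side of \eqref{eq:tensor} for that $\mu$. Averaging over the pattern,
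\[
\E(Z_n)\le M^{-\theta}\big(\delta+(1-\delta)\Gamma(\theta)\big)^n=M^{-\theta}e^{\lambda n}.
\]
Let $G$ be an independent exponential variable of rate $\lambda$. Since $\E(Z_S\mathbf 1\{S\le n\})\le\E(Z_n)$,
\begin{align*}
\E(e^{-\lambda S}Z_S)&=\E\big(Z_S\mathbf 1\{S\le\lfloor G\rfloor\}\big)\\
&\le\E\min\{1,M^{-\theta}e^{\lambda G}\}=M^{-\theta}(1+\theta\ln M).
\end{align*}
Lemma~\ref{lem:post} with $\alpha=\beta=1+\theta$ now gives \eqref{eq:finite}.

For the upper bound, fix $0<\gamma<R$ and let $n=\lceil\ln M/(R-\gamma)\rceil$. Take joint $n$-types $J_n\to J$ within the support of \eqref{eq:J}. Using $\Omega$, declare each message \emph{active} independently with probability $\eta=e^{-n(R-R_a)}$. Active messages get independent codewords, uniform on the input type class of $J_n$. All other messages get the zero word. At time $n$ the monitor lists the active messages whose codewords have joint type $J_n$ with the output. It delivers if the list has exactly one entry, and rejects otherwise.

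A codeword has joint type $J_n$ with its own output with probability $s=e^{-nD+o(n)}$. So the true message is listed with probability $\eta s$.

Consider another active message. If the true message is inactive, the output has law $W_0^n$. By a change of measure, the other message is then listed with probability $se^{-nL+o(n)}$. If the true message is active, the output law is at most $e^{nd+o(n)}(PW)^n$, and the other message is listed with probability at most $se^{-nR_a+o(n)}$. Hence some wrong message is listed with probability at most
\[
M\eta s\big(e^{-nL}+\eta e^{-nR_a}\big)e^{o(n)}\le\eta s\,e^{-n\gamma+o(n)}.
\]
For large $M$ the protocol is therefore $\epsilon$-reliable, and by \eqref{eq:balance},
\[
P_\lambda\ge\tfrac12\eta se^{-\lambda n}=e^{-n\theta R+o(n)}.
\]
Letting $\gamma\to0$ completes the proof.
\end{proof}

By Theorem~\ref{thm:iir}, output feedback improves the age by at most a factor independent of $K$ when $p=0$. For $p>0$ it changes the exponent.

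\begin{thm}\label{thm:gap}
On the binary channel with $0\le\delta<1$ and $0<p<1/2$, we have $\theta^*<\theta^\circ$ for every $\lambda>0$. Moreover, if $p\le1/5$ and $e^\lambda<\delta+2(1-\delta)\bar p$, then $\theta^*$ is the root $\rho\in(0,1)$ of
\begin{equation}\label{eq:explicit}
\delta+(1-\delta)2^\rho\Big(p^{\frac1{1-\rho}}+\bar p^{\frac1{1-\rho}}\Big)^{1-\rho}=e^\lambda .
\end{equation}
\end{thm}
\begin{proof}
Let $J$ be as in \eqref{eq:J}. Theorem~\ref{thm:main} and Lemma~\ref{lem:ach} give
\begin{equation}\label{eq:one}
\theta^*\le\frac{\lambda+D+(R'-I)^+}{R'}\quad\text{for }0<R'\le L .
\end{equation}
Suppose first that $P$ has full support, so that $R_a<\min\{I,L\}$. If $\theta^\circ\le1$, take $R'=\min\{I,L\}>R$. If $\theta^\circ>1$, take $R'=L=R$ and note that $(L-I)^+<L-R_a$. In both cases \eqref{eq:balance} shows that the right side of \eqref{eq:one} is less than $\theta^\circ$.

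Otherwise $\theta^\circ>1$ and $P$ is a point mass, which must be at $1$ because $L>0$. Then $I=R_a=0$, and \eqref{eq:LI} and \eqref{eq:balance} give
\[
\theta^\circ=\big(\lambda+\KL(J_Y\|W_0)\big)/L .
\]
Obtain $J'$ by moving a small mass of $J$ from $(x,y)=(1,0)$ to $(0,0)$. The output marginal is unchanged, $L'>L$, and $I'<L'$ by continuity. By \eqref{eq:LI}, the mode $(J',0,L')$ has cost $\KL(J_Y\|W_0)$. So $\theta^*\le\theta^\circ L/L'<\theta^\circ$.

For the second claim, the sum in \eqref{eq:Lambda} with $\beta=1$ is concave and symmetric in $P$. The uniform input is thus optimal, and $e^{\Lambda(\rho,1)}$ is the left side of \eqref{eq:explicit}. This runs continuously from $1$ to $\delta+2(1-\delta)\bar p$, so a root $\rho$ exists, and $\theta^*\ge\rho$.

The distribution in Lemma~\ref{lem:var} satisfies $\lambda+D\le\rho I$. It has uniform input and, given no erasure, a crossover probability $p'\le p$. By \eqref{eq:LI}, $L-I$ has the sign of $k(1/2)-k(p')$, where $k(a)$ is the binary relative entropy of $a$ with respect to $p$. For $p\le1/5$,
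\[
k(p')\le k(0)=-\ln\bar p\le-\ln\big(2\sqrt{p\bar p}\big)=k(1/2).
\]
Hence $I\le L$, and Lemma~\ref{lem:ach} with $R=I$ gives $\theta^*\le\rho$.
\end{proof}

\section{Numerical results}\label{sec:num}

Table~\ref{tab:num} evaluates the exponents for a binary input and $\delta=0.2$, the erasure rate used in \cite{NYS}. The entries come from Theorem~\ref{thm:iir} and from \eqref{eq:root} and \eqref{eq:explicit}. An exponent $\theta$ means that updates of $K$ bits have age $2^{\theta K+o(K)}$.

\begin{table}[h]
\centering
\caption{Age exponents for a binary input and $\delta=0.2$}
\label{tab:num}
\begin{tabular}{c|c|cc}
 & $p=0$ & \multicolumn{2}{c}{$p=0.1$}\\
$\lambda$ & IIR (optimal) & optimal, $\theta^*$ & rateless, $\theta^\circ$\\ \hline
0.1 & 0.178 & 0.283 & 0.293\\
0.2 & 0.352 & 0.495 & 0.538\\
0.3 & 0.523 & 0.675 & 0.761\\
0.4 & 0.691 & 0.843 & 0.972
\end{tabular}
\end{table}

In every row $\theta^*=\theta_A$, so the protocol with alarms has the same exponent as if there were no reliability requirement. For $p=0.1$, the loss of the best rateless protocol is small at $\lambda=0.1$. At $\lambda=0.4$ it is a factor of about $2^{0.13K}$, to exponential order.

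\section{Conclusion}

We minimized the average age of the M/G/1/1 queue with preemption over all transmission protocols with a bounded fraction of wrong deliveries. At a fixed arrival rate, and with output feedback and shared randomness, the growth exponent of the minimum has a single-letter formula on every discrete memoryless channel of positive capacity. On the erasure channel, IIR is exactly optimal up to the rate $\lambda_q$. On the binary channel with erasures and errors, rateless protocols have a strictly larger exponent at every rate. We have not determined the rateless exponent for a general channel.

\end{document}
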